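\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{classical}{Expansion for sums}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Validity of adjusted Edgeworth expansions]{A short proof of the
  validity of adjusted Edgeworth expansions for generalized $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Gerlovina and Hubbard showed that the Edgeworth expansion of a
  generalized one- or two-sample $t$-statistic stays valid when the
  coefficients of its variance estimator depend on the sample size and
  are left unexpanded. We give a short proof for all orders. It uses
  neither moments and cumulants of the statistic nor a theorem on
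  smooth functions of means; its only input is the classical expansion
  for a sum of i.i.d.\ vectors over convex subsets of the plane. After
  an explicit substitution, the adjusted expansion is a Taylor
  polynomial in two small variables per sample. The coefficients need
  only have bounded ratios, and a single error bound covers ordinary,
  Welch, and moderated $t$-statistics.
\end{abstract}

\maketitle

\section{Introduction}

Edgeworth expansions (EE) refine the normal approximation to a sampling
distribution by adding corrections in powers of $n^{-1/2}$. In practice
they are needed for studentized statistics, and the variance estimators
in those statistics usually contain the sample size explicitly.
Bessel's correction, Welch's weights, and the shrinkage in the
moderated $t$-statistic \cite{smyth} are all of this kind. Such a
statistic is a function of sample means, but the function changes
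with $n$.

Expansions for Student's statistic go back to Chung \cite{chung}, whose
method was revisited for other norming sequences by Finner and Dickhaus
\cite{fd}. Bhattacharya and Ghosh \cite{bg} treated any fixed smooth
function of means by transforming the multivariate expansion for sums
\cite{br}; see also \cite{hallbook}. Skovgaard \cite{skovgaard}
extended this to sequences of smooth functions. For the ordinary
$t$-statistic, Hall \cite{hall87} reduced the moment assumptions to a
minimum. Later work on self-normalized sums includes non-uniform bounds
\cite{beckedorf} and high-dimensional maxima \cite{jirak}.

Gerlovina and Hubbard \cite{gh} introduced adjusted Edgeworth
expansions (AEE): one computes the EE as if the coefficients of the
variance estimator were constant, and then inserts their actual values.
To prove validity, they expand the moments of the statistic, products
of these moments, and cumulants. They then expand the coefficients in
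powers of $1/n$, compare the two resulting series, and appeal to the
theory of smooth functions of means.

Our proof omits all of these steps. It keeps the plan of Bhattacharya
and Ghosh, which is to integrate the expansion for sums over the event
of interest, but for $t$-statistics two observations let us carry out
the plan directly. First, the event is a Boolean combination of three
convex sets in the plane of each sample, so the expansion for sums
applies to it as it stands. Second, a substitution with an explicit
inverse turns the event into a fixed half-space. This substitution is a
form of the classical passage to the $t$-ratio and the sample variance,
which Daniels and Young \cite{dy} used for saddlepoint approximations.
What remains is one application of Taylor's formula. We make the
coefficients of the estimator part of the Taylor variables, so their
dependence on $n$ plays no role.

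Section \ref{sec:aee} gives the setting. Section \ref{sec:dist} states
the classical input and two propositions, which lead to the validity
theorems of Section \ref{sec:valid}. Section \ref{sec:results} computes
the first term and treats specific tests, and Section \ref{sec:disc}
compares the argument with earlier ones. Complete proofs are in the
appendices.

\section{Adjusted Edgeworth Expansions} \label{sec:aee}

Let $X_1, \dotsc, X_n$ be i.i.d.\ copies of $X$, with mean zero and
variance $\sigma^2$. Put $\bar X = n^{-1}\sum X_i$ and
$\bar X_s = n^{-1}\sum (X_i^2 - \sigma^2)$. For nonrandom $A > 0$ and
$B \in \R$, the generalized one-sample statistic of \cite{gh} and its
variance adjustment $r^2$ are
\begin{equation} \label{eq:one}
 \hat\theta = \frac{\sqrt n\, \bar X}{s}, \qquad
 s^2 = A + B(\bar X_s - \bar X^2), \qquad r^2 = \frac{\sigma^2}{A}.
\end{equation}
For independent samples of sizes $n_x$, $n_y$ from mean-zero variables
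$X$, $Y$, put $n = (n_x + n_y)/2$, $b_x = n/n_x$, $b_y = n/n_y$, and
\begin{equation} \label{eq:two}
\begin{gathered}
 \hat\theta = \frac{\sqrt n\,(\bar X - \bar Y)}{s}, \qquad
 s^2 = A + B_x(\bar X_s - \bar X^2) + B_y(\bar Y_s - \bar Y^2), \\
 r^2 = \frac{b_x\sigma_x^2 + b_y\sigma_y^2}{A}.
\end{gathered}
\end{equation}
When $s^2 \le 0$, the statistic may be given any value. With $\Phi$ and
$\phi$ the standard normal c.d.f.\ and density, the $K$-term AEE is
\begin{equation*}
 \Phi(x/r) + \sum_{k=1}^K n^{-k/2} q_k(x)\, \phi(x/r).
\end{equation*}
Here $q_k$ are the polynomials of the ordinary EE for constant
coefficients (and constant $b_x$, $b_y$), evaluated at the current
values of those coefficients.

Fix an integer $K \ge 1$. Throughout, $X$ and $Y$ are each assumed to
satisfy
\begin{equation} \label{eq:C} \tag{C}
 E X^{2(K+2)} < \infty, \qquad
 \limsup_{|\xi| \to \infty}
 \big| E\, e^{i(\xi_1 X + \xi_2 X^2)} \big| < 1.
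\end{equation}
These are the hypotheses of the Bhattacharya--Ghosh theorem from which
\cite[Section 4]{gh} starts. The number of moments is left unspecified
there, and the second (Cram\'er) condition is implicit. Cram\'er's
condition holds whenever $X$ has a nonzero absolutely continuous
component, and it makes the covariance matrix of $(X, X^2)$
nonsingular. It cannot simply be dropped. If $X = \pm 1$ and
$A = B = 1$, then up to $o(n^{-1/2})$ the probability
$P(\hat\theta < 0)$ is $1/2$ for odd $n$ and $1/2 - (2\pi n)^{-1/2}$
for even $n$.

\section{Sampling Distribution} \label{sec:dist}

We treat both statistics together. Index the samples by
$j = 1, \dotsc, d$, where $d$ is $1$ or $2$, and write $n_j$,
$\sigma_j$, $B_j$ accordingly. Let
$U_1 = \sqrt{n_1}\,\bar X/\sigma_1$ and
$V_1 = \sqrt{n_1}\,\bar X_s/\sigma_1^2$, and define $U_2$, $V_2$ from
$Y$ in the same way. The small variables are
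\begin{equation} \label{eq:eps}
 \delta_j = n_j^{-1/2}, \qquad
 \tau_j = n_j^{-1/2}\, \frac{\sigma_j^2 B_j}{A}, \qquad
 \e = (\delta, \tau) \in \R^{2d}.
\end{equation}
Define a unit vector $\alpha \in \R^d$ by $\alpha = 1$ for one sample
and $\alpha = (\sqrt{b_x}\,\sigma_x, -\sqrt{b_y}\,\sigma_y)/(r\sqrt A)$
for two. For $u, v \in \R^d$ and $y \in \R \cup \{+\infty\}$, set
\begin{equation*}
 D(u,v) = 1 + \sum_{j=1}^d \tau_j (v_j - \delta_j u_j^2), \qquad
 S(y) = \big\{ (u,v) : D > 0,\ \alpha \cdot u < y \sqrt D \big\}.
\end{equation*}
Then $s^2 = A\, D(U,V)$ and $\hat\theta = r\, \alpha \cdot U/\sqrt{D(U,V)}$,
so
\begin{equation} \label{eq:event}
 \{ s^2 > 0,\ \hat\theta < x \} = \{ (U,V) \in S(x/r) \}, \qquad
 \{ s^2 > 0 \} = \{ (U,V) \in S(\infty) \}.
\end{equation}

The proofs quote one result, which concerns sums only
\cite[Theorem 20.1 with Corollary 3.2]{br}.

\begin{classical}
 Let $Z_1, Z_2, \dotsc$ be i.i.d.\ mean-zero vectors in $\R^2$ with
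 $E|Z_1|^{K+2} < \infty$ and
 $\limsup_{|\xi| \to \infty} |E e^{i \xi \cdot Z_1}| < 1$. Let $g$ be
 the centered normal density with the covariance of $Z_1$. There are
 polynomials $p_1, \dotsc, p_K$ with $\int p_k\, g = 0$ such that, for
 $\psi_a = g \cdot (1 + \sum_{k=1}^K a^k p_k)$,
 \begin{equation*}
  \eta(m) := \sup_{G} \bigg| P\Big( m^{-1/2} \sum_{i=1}^m Z_i \in G \Big)
   - \int_G \psi_{m^{-1/2}} \bigg| = o(m^{-K/2}),
 \end{equation*}
 where $G$ runs over the convex Borel subsets of $\R^2$.
\end{classical}

By \eqref{eq:C}, this applies to each pair $(U_j, V_j)$ and gives
$\psi_{j,a}$ and $\eta_j$. Let
\begin{equation*}
 \Psi_\delta(u,v) = \prod_{j=1}^d \psi_{j,\delta_j}(u_j, v_j), \qquad
 \gamma = \Psi_0 .
\end{equation*}
Thus $\gamma$ is a nondegenerate centered normal density on $\R^{2d}$
under which $u$ is standard normal, $\Psi_\delta/\gamma$ is a
polynomial in $(u, v, \delta)$, and $\int \Psi_\delta = 1$ for every
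$\delta \in \R^d$. From now on, the positive constants $C$, $c$ and the
constants in $O(\cdot)$ depend only on $K$ and the laws of $X$ and $Y$.

\begin{prop} \label{prop:convex}
 Let $\delta_j = n_j^{-1/2}$. For all $\tau \in \R^d$, unit vectors
 $\alpha$, and $y \in \R \cup \{+\infty\}$,
 \begin{equation*}
  \bigg| P\big( (U,V) \in S(y) \big) - \int_{S(y)} \Psi_\delta \bigg|
  \le C \sum_{j=1}^d \eta_j(n_j).
 \end{equation*}
\end{prop}

The second proposition involves no sample sizes: $\e$ is a free
variable in it.

\begin{prop} \label{prop:taylor}
 There are polynomials $Q_k(y; \alpha, \e)$, homogeneous of degree $k$
 in $\e$, such that for all $|\e| \le 1$, unit vectors $\alpha$, and
 $y \in \R$,
 \begin{equation*}
  \int_{S(y)} \Psi_\delta = \Phi(y) + \sum_{k=1}^K Q_k(y; \alpha, \e)\,
  \phi(y) + O(|\e|^{K+1}).
 \end{equation*}
 Moreover, $\int_{S(\infty)} \Psi_\delta = 1 + O(|\e|^{K+1})$.
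\end{prop}

Both propositions are proved in Appendix \ref{app:prop}.

\section{Validity of AEE} \label{sec:valid}

\begin{theorem} \label{thm:one}
 Assume \eqref{eq:C}. Let $\hat\theta_n$ and $r_n$ be given by
 \eqref{eq:one} with coefficients $A_n > 0$ and $B_n$, where $B_n/A_n$
 is bounded. Then, uniformly in $x$,
 \begin{equation*}
  P(\hat\theta_n < x) = \Phi(x/r_n) + \sum_{k=1}^K n^{-k/2}
  q_k(x; A_n, B_n)\, \phi(x/r_n) + o(n^{-K/2}),
 \end{equation*}
 where $q_k(x; A, B)$ are the polynomials of the ordinary EE for
 constant $A$ and $B$.
\end{theorem}

\begin{theorem} \label{thm:two}
 Assume \eqref{eq:C} for $X$ and $Y$. Let $\hat\theta_n$ and $r_n$ be
 given by \eqref{eq:two} with coefficients $A_n > 0$, $B_{xn}$,
 $B_{yn}$ depending on $(n_x, n_y)$, where $B_{xn}/A_n$ and
 $B_{yn}/A_n$ are bounded. Then, uniformly in $x$, as
 $n_* = \min(n_x, n_y) \to \infty$,
 \begin{equation*}
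  P(\hat\theta_n < x) = \Phi(x/r_n) + \sum_{k=1}^K n^{-k/2}
  q_k(x; A_n, B_{xn}, B_{yn}, b_x, b_y)\, \phi(x/r_n) + o(n_*^{-K/2}),
 \end{equation*}
 where $q_k(x; A, B_x, B_y, b_x, b_y)$ are the polynomials of the
 ordinary EE for constant coefficients and constant $n_x/n_y$. For
 comparable sample sizes the remainder is $o(n^{-K/2})$.
\end{theorem}

The proofs are in Appendix \ref{app:thm}. They also establish the
existence of the ordinary EE, which is not assumed.

These statements contain Theorems 4.1 and 4.2 of \cite{gh}. There the
sample sizes are comparable and the coefficients are absolutely
convergent power series in the reciprocal sample sizes. The
coefficients therefore converge. The limit of $A_n$ is positive, as
required by $r^2 \to 1$ in \cite[Section 2]{gh}, so the ratios above
are bounded. Those theorems are written with the $N(0, A_n^{-1})$ law,
which corresponds to the normalization $\sigma^2 = 1$ or
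$b_x \sigma_x^2 + b_y \sigma_y^2 = 1$. Using its density in place of
$\phi(x/r)$ only multiplies $q_k$ by $r$. The dependence of $q_k$ on
$b_x$, $b_y$ is left out of the notation of Theorem 4.2 of \cite{gh},
but appears in the formulas of its Section 5.

\section{Results} \label{sec:results}

\subsection{General case}

The proof of Proposition \ref{prop:taylor} obtains $Q_k \phi$ by
integrating the degree $k$ Taylor term of the function $h_\e$ in
\eqref{eq:h} over $\{\alpha \cdot t < y\}$. For $k = 1$ this term is
\begin{equation*}
 \sum_j \delta_j \big( p_{j,1}\, \gamma + t_j^2\, \partial_{w_j} \gamma
 \big) + \tfrac12 (\tau \cdot w) \operatorname{div}_t (t \gamma).
\end{equation*}
The summands $p_{j,1}\gamma$ give the usual skewness correction for a
sum, the $w_j$-derivatives integrate to zero, and the divergence leaves
a boundary term. If $\lambda_{3,j}$ is the skewness of population $j$,
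the result is
\begin{equation*}
 Q_1(y; \alpha, \e) = \sum_j \lambda_{3,j} \Big[ \tfrac12\, \tau_j
 \alpha_j\, y^2 - \tfrac16\, \delta_j \alpha_j^3\, (y^2 - 1) \Big].
\end{equation*}
This agrees with the one- and two-sample formulas of
\cite[Section 5.1]{gh}. For the ordinary one-sample statistic,
$\tau = \delta$, and we recover $q_1 = \lambda_3 (2y^2 + 1)/6$ with
$y = x/r$.

At every order, the $q_k$ can also be computed from formal cumulants,
as is done in \cite{gh}. Indeed, they are defined by the constant
coefficient case, where \cite[Theorem 2(b)]{bg} says that under
\eqref{eq:C} the formal cumulant series is the ordinary EE. For two
samples of sizes $m n_x$ and $m n_y$, that theorem is applied to $m$
i.i.d.\ blocks. Our proofs do not use this remark.

\subsection{Examples of specific $t$-tests}

Let $s_x^2$ and $s_y^2$ be the sample variances with divisors $n_x$ and
$n_y$. The biased, unbiased, pooled, Welch, and moderated estimators
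all have the form
\begin{equation*}
 s^2 = c_0 + c_x s_x^2 + c_y s_y^2,
\end{equation*}
with nonnegative weights that are not all zero, and with no $y$ term
for one sample. Here $A = c_0 + c_x \sigma_x^2 + c_y \sigma_y^2$,
$B_x = c_x$, and $B_y = c_y$, so $0 \le \tau_j \le \delta_j$. By
\eqref{eq:master} below, the remainder is $o(n_*^{-K/2})$
\emph{uniformly over all such weights}, where $n_* = n$ for one sample.
In particular, the prior variance and prior degrees of freedom of a
moderated statistic may vary with $n$ in any nonrandom way.

\section{Discussion} \label{sec:disc}

The ordinary and adjusted expansions come from the same polynomial
$\sum_k Q_k(y; \alpha, \e)$. With constant coefficients and a fixed
ratio of sample sizes, $\e$ tends to zero along a ray. Otherwise it
follows some other path, on which the same Taylor bound holds. This is
why the moment and cumulant series of \cite{gh}, and the assumption
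that the coefficients are power series, can be removed.

Another route to AEE is through the transformation theorem of Skovgaard
\cite{skovgaard}, or a version of \cite{bg} that is uniform in a
parameter. That route moves the work into a general theorem built on
the same expansion for sums. The general method, as in
\cite{bg, hallbook}, replaces the statistic by a polynomial on a slowly
growing ball, inverts a nonlinear map approximately, and estimates
neighborhoods of the boundaries of the resulting regions. Song
\cite[Section 3.2.3]{song}, for example, turns to a lemma from
\cite{hallbook} because the $t$-region need not be convex. In the
present proof the statistic is never approximated and the inverse is
exact. Proposition \ref{prop:convex} makes further boundary estimates
unnecessary.

The argument relies on the quadratic form of $s^2$ and does not cover
general smooth statistics. It uses the $2(K+2)$ moments of \cite{bg},
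so it does not reprove Hall's minimal moment theorem \cite{hall87} for
the ordinary statistic. As in \cite{gh}, hyperparameters are treated as
nonrandom.

\appendix

\section{Proofs of Propositions} \label{app:prop}

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Let $I_1 = \{D > 0\}$ and $I_2 = \{\alpha \cdot u < 0\}$. Then
$S(\infty) = I_1$, and for finite $y$,
\begin{equation*}
 S(y) = \begin{cases}
  I_1 \cap I_2 \cap \{ (\alpha \cdot u)^2 > y^2 D \}, & y \le 0, \\
  (I_1 \cap I_2) \sqcup
  \big( I_1 \cap I_2^c \cap \{ (\alpha \cdot u)^2 < y^2 D \} \big),
  & y > 0.
 \end{cases}
\end{equation*}
Fix all variables except one pair $(u_j, v_j)$. Each of the three
inequalities then reads $a u_j^2 + \ell(u_j, v_j) < 0$ with $\ell$
affine. Its solution set is convex if $a \ge 0$ and has convex
complement if $a < 0$, so its indicator is $1_G$ or $1 - 1_G$ with $G$
convex. Multiplying out, the indicator of the section of $S(y)$ is a
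sum, with signs $\pm 1$, of at most $4 + 8 = 12$ indicators of convex
Borel sets.

Let $P_j$ be the law of $(U_j, V_j)$ and $M_j$ the signed measure with
density $\psi_{j,\delta_j}$. On every such section, $P_j$ and $M_j$
differ by at most $12\, \eta_j(n_j)$. This settles $d = 1$. For
$d = 2$, apply Fubini's theorem to
\begin{equation*}
 P_1 \otimes P_2 - M_1 \otimes M_2
 = (P_1 - M_1) \otimes P_2 + M_1 \otimes (P_2 - M_2),
\end{equation*}
noting that $M_1$ has total variation at most $C$ because
$0 < \delta_1 \le 1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:taylor}]
\emph{Substitution.} On $\{D > 0\}$ introduce coordinates $z = (t, w)$
by
\begin{equation*}
 w_j = v_j - \delta_j u_j^2, \qquad t = u/\rho, \qquad \text{where }
 \rho = \sqrt{1 + \tau \cdot w} = \sqrt D .
\end{equation*}
This is a diffeomorphism onto $\{1 + \tau \cdot w > 0\}$, and
$du\, dv = du\, dw = \rho^d\, dt\, dw$. The density $\Psi_\delta$
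becomes
\begin{equation} \label{eq:h}
 h_\e(z) = \rho^d\, \Psi_\delta(u, v), \qquad u = \rho t, \quad
 v_j = w_j + \delta_j \rho^2 t_j^2,
\end{equation}
and the condition $\alpha \cdot u < y \sqrt D$ becomes
$z \in H = \{\alpha \cdot t < y\}$.

The slab $R = \{z : |\tau \cdot w| \le 1/2\}$ corresponds to the set
$\{(u,v) : |D - 1| \le 1/2\}$. Both sets contain the ball of radius
$1/(3|\e|)$ about the origin, since $|\tau \cdot w| \le |\e||w|$ and
$|D - 1| \le |\e||v| + |\e|^2 |u|^2$. Outside that ball, the integral
of $|\Psi_\delta|$, or of $|\pi| \gamma$ for a fixed polynomial $\pi$,
is $O(|\e|^{K+1})$. As $\int \Psi_\delta = 1$, this proves the claim
about $S(\infty)$. It also gives, for all $y \le \infty$,
\begin{equation} \label{eq:slab}
 \int_{S(y)} \Psi_\delta = \int_{H \cap R} h_\e + O(|\e|^{K+1}).
\end{equation}

\emph{Taylor's formula.} We have
$\partial \rho/\partial \tau_j = w_j/(2\rho)$, and $\log \gamma$ is a
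polynomial. Hence each partial derivative of $h_\e(z)$ in $\e$ is
$\gamma(u,v)$ times a polynomial in $z$, $\e$, $\rho$, and $1/\rho$.
Suppose that $|\e| \le 1$ and $|\tau \cdot w| \le 1/2$. Then
$1/2 \le \rho^2 \le 3/2$ and
\begin{equation*}
 |z| \le \sqrt2\, |u| + |v| + |u|^2 \le 1 + 2\, |(u,v)|^2 .
\end{equation*}
So $\gamma(u,v) \le C e^{-2c|z|}$, and the derivatives of order $K + 1$
are bounded by $C e^{-c|z|}$. For fixed $z \in R$, both suppositions
hold on the whole segment from $0$ to $\e$. At $\e = 0$ we have
$\rho = 1$ and $(u,v) = z$. Taylor's formula therefore gives
polynomials $\pi_\nu(z)$, indexed by multi-indices $\nu$ and with
$\pi_0 = 1$, such that
\begin{equation*}
 \Big| h_\e(z) - \sum_{|\nu| \le K} \e^\nu \pi_\nu(z) \gamma(z) \Big|
 \le C |\e|^{K+1} e^{-c|z|}, \qquad z \in R.
\end{equation*}
Insert this in \eqref{eq:slab} and add back the integrals of
$\pi_\nu \gamma$ over $H \setminus R$, which are $O(|\e|^{K+1})$:
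\begin{equation} \label{eq:half}
 \int_{S(y)} \Psi_\delta = \sum_{|\nu| \le K} \e^\nu \int_H \pi_\nu
 \gamma + O(|\e|^{K+1}).
\end{equation}

\emph{Form of the coefficients.} For $y = \infty$, the left side of
\eqref{eq:half} is $1 + O(|\e|^{K+1})$ on the whole ball $|\e| \le 1$.
Comparing coefficients gives $\int \pi_\nu \gamma = 0$ for $\nu \ne 0$.

Let $Z = (T, W)$ have density $\gamma$, so that $N = \alpha \cdot T$ is
standard normal. The term $\nu = 0$ in \eqref{eq:half} is then
$\Phi(y)$. The vector $\beta = E(NZ)$ is linear in $\alpha$, and
$Z - N\beta$ is independent of $N$. Thus
\begin{equation*}
 E\big[ \pi_\nu(Z) \mid N = x \big] = E\, \pi_\nu(x\beta + Z - N\beta)
\end{equation*}
is a polynomial in $x$ and $\alpha$. For $\nu \ne 0$ it has mean zero
under $\phi$, so it is a finite combination
$\sum_{l \ge 1} c_{\nu l}(\alpha) He_l(x)$ of Hermite polynomials.
Since $\int_{-\infty}^y He_l\, \phi = -He_{l-1}(y) \phi(y)$, equation
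\eqref{eq:half} is the required expansion, with
\begin{equation*}
 Q_k(y; \alpha, \e) = - \sum_{|\nu| = k} \e^\nu \sum_{l \ge 1}
 c_{\nu l}(\alpha)\, He_{l-1}(y). \qedhere
\end{equation*}
\end{proof}

\section{Proofs of Theorems} \label{app:thm}

\begin{proof}[Proof of Theorems \ref{thm:one} and \ref{thm:two}]
Let $\e$ be given by \eqref{eq:eps}, and suppose $|\e| \le 1$. Apply
both propositions to the events in \eqref{eq:event}, with $y = x/r$ for
the main term and $y = \infty$ to bound $P(s^2 \le 0)$. This gives
\begin{equation} \label{eq:master}
 \sup_x \bigg| P(\hat\theta < x) - \Phi\Big(\frac xr\Big)
 - \sum_{k=1}^K Q_k\Big(\frac xr; \alpha, \e\Big) \phi\Big(\frac xr\Big)
 \bigg| \le C \Big( |\e|^{K+1} + \sum_j \eta_j(n_j) \Big).
\end{equation}
When the ratios $B_j/A$ are bounded, so is $\sqrt{n_*}\,|\e|$, where
$n_* = \min_j n_j$. Then \eqref{eq:master} applies for large $n_*$, and
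its right side is $o(n_*^{-K/2})$. By homogeneity,
\begin{equation*}
 Q_k(x/r; \alpha, \e) = n^{-k/2} q_k(x), \qquad \text{where }
 q_k(x) := Q_k(x/r; \alpha, \sqrt n\, \e).
\end{equation*}
The quantities $r$, $\alpha$, and $\sqrt n\, \e$ are functions of
$(A, B)$ alone for one sample, and of $(A, B_x, B_y, b_x, b_y)$ alone
for two. The same is therefore true of the coefficients of $q_k$. This
proves both displayed expansions.

Finally, hold these parameters constant and let $n \to \infty$. Then
\eqref{eq:master} is an expansion in powers of $n^{-1/2}$ whose
coefficients do not depend on $n$. Such coefficients are unique, so the
$q_k$ are the polynomials of the ordinary EE.
\end{proof}

\end{document}
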